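# A single-loop inertial reflected gradient method with nearly optimal linear rate for every convex numerical range

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much inertia can accelerate the projected reflected gradient method. We consider variational inequalities in a Hilbert space whose operator is defined on the whole space and has Jacobians with numerical range in a known compact convex subset $K$ of the open right half-plane. Let $\kappa\ge16$ be the condition number of $K$, and let $g_K$ be the value at the origin of its Green function. We construct a method with constant coefficients, one operator evaluation and one projection per iteration, and no inner loops or restarts. It converges globally with R-linear factor $\exp(-g_K/\mathcal E)$, where $\mathcal E=\exp\big(O((\log\kappa)^{1/3}(\log\log\kappa)^{2/3})\big)$ uniformly in $K$. A variant stores only $O(\log^2\kappa)$ vectors. In infinite dimension, no deterministic method can guarantee a factor better than $\exp(-2g_K)$, even for linear equations.

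**Keywords** Projected reflected gradient method · Variational inequality · Inertia · Numerical range · Linear convergence

**Mathematics Subject Classification** 47H05 · 47J20 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $u^*\in C$ such that
$$\langle Au^*,u-u^*\rangle\ge0,\qquad\forall u\in C. \tag{1}$$

For monotone Lipschitz operators, the extragradient method of Korpelevich [1] needs two projections and two evaluations of $A$ per step. Malitsky [2] halved this cost with the projected reflected gradient method
$$u_{n+1}=P_C\big(u_n-\mu A(2u_n-u_{n-1})\big).$$
Dong et al. [3], Iyiola and Shehu [4], and Zhou, Cai, Tan and Dong [5] studied its inertial extension
$$\begin{cases}u_{n+1}=P_C(\omega_n-\mu_nAv_n),\\ v_{n+1}=u_{n+1}+\delta(u_{n+1}-u_n),\\ \omega_{n+1}=u_{n+1}+\theta(u_{n+1}-u_n).\end{cases} \tag{2}$$
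The paper [5], which is our starting point, proves weak convergence of (2), and R-linear convergence under strong monotonicity. Recent work on one-call methods sharpens or adapts the step size [6, 7]. The purpose of inertia, however, is speed, and these results do not say how much speed it can provide.

The answer depends on how far $A$ is from a gradient. We measure this by a convex set $K\subset\mathbb C$ that contains the numerical ranges of the Jacobians of $A$. For linear equations the best convergence factor is $e^{-g_K}$, and stationary methods with memory attain it [8, 9]. Azizian et al. [10] brought this theory to smooth games, where their guarantees are local; see [11] for related lower bounds. The passage from local to global convergence is a real obstacle: even for gradients, the optimal linear method can cycle [12]. Global acceleration is available when a splitting of $A$ into a gradient and a remainder is supplied [13, 14], or through nested loops that use a minimax structure [15].

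We show that a single loop of the form (2), with more inertial terms, is nearly optimal for every convex $K$, for nonlinear operators and with constraints. The coefficients are constant and depend only on $K$. Under conditions (C1)–(C3) below, Theorem 1 gives
$$\|u_n-u^*\|\le\kappa^{c}e^{-ng_K/\mathcal E}\|u_0-u^*\|,\qquad \mathcal E=\exp\big(c(\log\kappa)^{1/3}(\log\log\kappa)^{2/3}\big), \tag{3}$$
with an absolute constant $c$.

The proof uses multipliers in the sense of Zames and Falb [16], with exponential weights as in [12, 17]. We obtain them from weighted harmonic extensions, a device taken from [18] and its nonsymmetric version [19]. The main new step is Lemma 5. It applies a supporting half-plane of $K$ to one band of frequencies of a nonlinear trajectory, with a loss of angle that is quadratic in the slope of the weight.

Section 2 collects definitions and lemmas, Sect. 3 presents the algorithm, and Sect. 4 proves its convergence. Section 5 reduces the memory, Sect. 6 contains lower bounds and examples, and Sect. 7 concludes.

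## 2 Preliminaries

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants. Put $S_\varphi=\{re^{i\psi}:r\ge0,\ |\psi|\le\varphi\}$.

**Definition 1** A Lipschitz map $A:H\to H$ has *numerical range in* a closed convex set $K\subset\mathbb C$ if, for every finite-dimensional subspace $E$, the complexified Jacobian of $P_EA|_E$ has numerical range in $K$ almost everywhere.

For a $C^1$ map this says that every $A'(x)$ has numerical range in $K$. The property is preserved by mollification in $E$.

**Definition 2** Let $K\subset\{\operatorname{Re}\lambda>0\}$ be compact, convex, symmetric about the real axis, and not a point. Put
$$\gamma=\min_K\operatorname{Re}\lambda,\qquad\Lambda=\max_K|\lambda-\gamma|,\qquad\kappa=\Lambda/\gamma .$$
Let $\alpha(r)=\max\{\arg w:w\in K-\gamma,\ |w|=r\}$ for $0<r\le\Lambda$, and $\alpha(r)=0$ for $r>\Lambda$. Define
$$I(K)=\exp\int_\gamma^\Lambda\frac{dr}{r\,(2-2\alpha(r)/\pi)} .$$
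Finally, $g_K$ is the value at $0$ of the Green function of $\mathbb C\setminus K$ with pole at infinity.

**Lemma 1** *For a real matrix $J$ write $S(u)=\langle Ju,u\rangle$.*

(i) *If $J+cI$ has numerical range in $S_\varphi$, $0<\varphi\le\pi/2$, then*
$$S(u)+S(v)+\cot\varphi\,(\langle Ju,v\rangle-\langle Jv,u\rangle)\ge-c(\|u\|^2+\|v\|^2).$$

(ii) *If $J$ has numerical range in $S_\varphi$, $\varphi<\pi/2$, then $|\langle Ju,v\rangle|\le(1+\tan\varphi)\sqrt{S(u)S(v)}$. An $L$-Lipschitz map $G$ with numerical range in $S_\varphi$ satisfies*
$$\|Gx-Gy\|^2\le(1+\tan\varphi)^2L\,\langle Gx-Gy,x-y\rangle .$$

(iii) *The function $\alpha$ is nonincreasing. If $\alpha(r)\le\varphi\le\pi/2$ and $\varphi>0$, then $K-\gamma+r/\sin\varphi\subset S_\varphi$. If $A$ has numerical range in $K$, then $A-\gamma I$ is monotone and $2\Lambda$-Lipschitz.*

*Proof* Testing with $u\pm iv$ gives (i). In (ii) it gives $|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\tan\varphi\,(S(u)+S(v))$. Rescale $u,v$, and apply Cauchy–Schwarz to the symmetric part, to get the first claim. For the second, take $v=Ju$ and integrate along a segment after compressing and mollifying.

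For (iii), note that $K-\gamma$ is convex and contains $0$. Its points of modulus at least $r$ lie in $S_\varphi$, and so does the disc of radius $r$ about $r/\sin\varphi$. Finally, the norm of a matrix is at most twice its numerical radius. ∎

**Lemma 2** *If $\kappa>1$, then $g_K\lesssim1/I(K)$.*

*Proof* We use the Ahlfors–Beurling estimate [20, Sect. IV.6]. Let $\Omega\subset\{0<|w|<\Lambda\}$ be simply connected and $w_0\in\Omega$. Suppose that for $|w_0|<r<\Lambda$ an arc of $|w|=r$ of angle $\vartheta(r)$ separates $w_0$ in $\Omega$ from $|w|=\Lambda$. Then the harmonic measure of $\partial\Omega\cap\{|w|=\Lambda\}$ at $w_0$ is
$$\lesssim\exp\Big(-\pi\int_{|w_0|}^\Lambda\frac{dr}{r\vartheta(r)}\Big).$$
Apply this to the component of $\{|w|<\Lambda\}\setminus(K-\gamma)$ containing $w_0=-\gamma$, with $\vartheta=2\pi-2\alpha$. The Green function vanishes on $K-\gamma$. It is at most $2$ on $|w|=\Lambda$, because $K-\gamma$ contains a radius of that circle. ∎

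**Lemma 3** ([21, Ch. 7]) *Let $\varpi$ be a finite positive measure on $\mathbb R$. Suppose that $\int e^{zt}d\varpi(t)$ agrees, for small imaginary $z$, with a function analytic in $|z|<r$. Then the integral converges and equals that function throughout $|z|<r$.*

The next lemma controls the Jacobian of a monotone map along a segment of averages.

**Lemma 4** *Let $G$ be monotone and $C^1$, let $(x_n)$ take finitely many values, and put $g_n=Gx_n$. Let $\lambda_n(s)$ be probability weights that are affine in $s\in[-1,1]$. Put $X(s)=\sum\lambda_n(s)x_n$, $Z=X'(s)$ and*
$$\Theta(s)=\tfrac12\sum_{n,k}\lambda_n(s)\lambda_k(s)\langle g_n-g_k,x_n-x_k\rangle .$$
*Then $\int_{-1/2}^{1/2}\langle G'(X(s))Z,Z\rangle\,ds\le10\,\Theta(0)$.*

*Proof* We have $|\lambda_n'|\le\lambda_n(0)\le2\lambda_n(\pm\frac12)\le3\lambda_n(0)$. Let $X_\pm=X(\pm\frac12)$ and $e_n^\pm=\langle g_n-GX_\pm,x_n-X_\pm\rangle\ge0$. Then
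$$\sum\lambda_n(\pm\tfrac12)e_n^\pm=\Theta(\pm\tfrac12)\le\tfrac94\Theta(0),$$
so $|\sum\lambda_n'e_n^\pm|\le\frac92\Theta(0)$. Since $\sum\lambda_n'=0$, the integral equals
$$\langle GX_+-GX_-,Z\rangle=\sum\lambda_n'(e_n^--e_n^+)+\tfrac12\sum_{n,k}\lambda_n'\lambda_k'\langle g_n-g_k,x_n-x_k\rangle\le10\,\Theta(0).\qquad∎$$

For $\varepsilon>0$, let $\ell^2_\varepsilon$ be the space of sequences $x:\mathbb Z\to H$ with inner product $\langle x,y\rangle_\varepsilon=\sum e^{2\varepsilon n}\langle x_n,y_n\rangle$. For a frequency $\xi$ put
$$z=i\xi-\varepsilon,\qquad\nu=|z|,\qquad\hat x(\xi)=\sum e^{-zn}x_n .$$
A *symbol* is a bounded function on $[-\pi,\pi]$ with $m(-\xi)=\overline{m(\xi)}$. It acts by $\widehat{mx}=m\hat x$. We state estimates for $\xi\ge0$ only. The delay operator has symbol $e^{-z}$. The symbol $d=|1-e^{-z}|^2$ satisfies $d\asymp\nu^2$ for $\varepsilon\le1$, and
$$\langle g,dx\rangle_\varepsilon=\sum e^{2\varepsilon n}\langle g_n-g_{n-1},x_n-x_{n-1}\rangle .$$
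Maps act on sequences termwise. For functions of $t\in\mathbb R$ we use the same notation, with integrals and $\xi\in\mathbb R$.

## 3 Proposed algorithm

We impose the following conditions.

(C1) $C\subset H$ is nonempty, closed and convex.

(C2) $K$ is a known set as in Definition 2, with $\kappa\ge16$.

(C3) $A:H\to H$ has numerical range in $K$.

Then $A$ is strongly monotone and Lipschitz, so (1) has a unique solution $u^*$.

Let $c_0$, $c_1$, $N_0$ be sufficiently large absolute constants, chosen in this order. Put
$$N=N_0+\log\kappa,\qquad\Delta=\Big(\frac{\log N}{N}\Big)^{2/3},\qquad Q=N^{c_1}.$$
Exponents written as $N^{O(1)}$ never depend on $c_1$.

Let $r_0=\gamma$ and $r_1=2\inf\{r\ge\gamma:\alpha(r)\le\pi/2-\Delta\}$, so that $r_1\le2\Lambda$. Let $\varphi_j=\pi/2$ for $j\le0$, and $\beta_{-1}=0$. Define recursively
$$\beta_j=2-\tfrac2\pi(\varphi_{j-2}+c_0\Delta)\quad(j\ge0),$$
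$$\varphi_j=\max\{\alpha(r_j),\tfrac12\varphi_{j-1},c_0\Delta\},\qquad\ell_j=\frac{\log Q}{\sqrt{\Delta\varphi_j}},\qquad r_{j+1}=r_je^{\beta_j\ell_j}\quad(j\ge1).$$
The $\varphi_j$ are nonincreasing. For $j\ge0$, the $\beta_j$ are nondecreasing and lie in $(\frac12,2)$.

Let $j_*\ge1$ be the last index with $r_j<\Lambda Q^2$. Define frequencies by
$$\sigma_*=Q^{-2},\qquad\sigma_{j_*}=\sigma_*\Big(\frac{r_{j_*}}{\Lambda Q^2}\Big)^{1/\beta_{j_*}},\qquad\frac{\sigma_{j+1}}{\sigma_j}=\Big(\frac{r_{j+1}}{r_j}\Big)^{1/\beta_j}\quad(0\le j\le j_*).$$
Thus $\sigma_{j+1}=\sigma_je^{\ell_j}$ for $j\ge1$. Finally, put $\varepsilon=\sigma_0/Q$ and
$$\Phi(\zeta)=\prod_{j=0}^{j_*}\Big(\frac{1-e^{-\sigma_j}\zeta}{1-e^{-\sigma_*}\zeta}\Big)^{\beta_j-\beta_{j-1}}=1-\sum_{l\ge1}p_l\zeta^l .$$

---

**Algorithm 1** Projected reflected gradient method with multiscale inertia.

**Initialization:** Set $\mu=\Phi(1)/\gamma$, $\theta_1=\mu\gamma-\sum_{l>1}p_l$, and $\theta_k=-\sum_{l>k}p_l$ for $k\ge2$. Choose $u_0\in H$, put $u_k=u_0$ for $k<0$, and set $n=0$.

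**Step 1.** Compute
$$\begin{cases}v_n=2u_n-u_{n-1},\\ \omega_n=u_n+\sum_{k=1}^n\theta_k(u_{n+1-k}-u_{n-k}),\\ u_{n+1}=P_C(\omega_n-\mu Av_n).\end{cases}$$

**Step 2.** Increase $n$ by one and return to Step 1.

---

**Remark 1** Since $\sum p_l=1-\mu\gamma$, the iteration can be written as
$$u_n=P_C\Big(\sum_{l\ge1}p_lu_{n-l}-\mu(A-\gamma I)v_{n-1}\Big),\qquad n\ge1. \tag{4}$$

**Remark 2** The parameters satisfy $\sigma_0\ge e^{-3N}$, $j_*\le3N$, and
$$\log(1/\varepsilon)\le\log I(K)+O\big(N^{1/3}(\log N)^{2/3}\big). \tag{5}$$

Indeed, with $\beta(r)=\beta_j$ on $[r_j,r_{j+1})$,
$$\log\frac{\sigma_*}{\sigma_0}=\int_\gamma^{\Lambda Q^2}\frac{dr}{r\beta(r)} .$$
The first two claims follow because $\beta>\frac12$ and $\ell_j\ge1$.

To prove (5), compare this integral with $\log I(K)$. On $[\gamma,r_1/2)$ we have $\alpha>\pi/2-\Delta$. On $[r_j,r_{j+1})$, $j\ge1$, the definition of $\varphi_{j+1}$ gives
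$$0\le\varphi_{j-2}-\alpha(r)\le2(\varphi_{j-2}-\varphi_{j+1})+c_0\Delta .$$
So the excess is $O\big(\Delta N+\log Q+\sum_j\ell_j(\varphi_{j-2}-\varphi_{j+1})\big)$. Since $\varphi_{j-2}\le4\varphi_j$,
$$\frac{\varphi_{j-2}-\varphi_{j+1}}{\sqrt{\varphi_j}}\le3\big(\sqrt{\varphi_{j-2}}-\sqrt{\varphi_{j+1}}\big),$$
and these terms telescope. The excess is therefore $O(\Delta N+\Delta^{-1/2}\log Q)$, which proves (5).

## 4 Convergence results

We first prove an inequality for one band of frequencies. We then add these inequalities over the bands and apply the sum to Algorithm 1.

### 4.1 An inequality for one band

In the next lemma, $c$ is the offset of a supporting half-plane of the numerical range. The essential point is that below the band this offset is multiplied only by $\nu^4$.

**Lemma 5** *Let $N$ be large, $0<\varphi\le\pi/2$, $\cot\varphi\le N$, and $b=(1-1/N)\cot\varphi$. Let $0<\eta\le\frac12$, $e^{-3N}\le\sigma\le\frac12$, $\sigma'\ge\sigma$ and $0<\varepsilon\le\sigma N^{-12}$. Put $a(\xi)=\xi\min\{1,(\sigma'/\xi)^\eta\}$. There are symbols $m$ and $q\ge0$, depending only on these parameters, with the following properties.*

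(i) *Let $G:H\to H$ be Lipschitz, with $G0=0$ and numerical range in $S_{\arctan(N-1)}$. Suppose that $G+cI$ has numerical range in $S_\varphi$, where $c\ge0$. Then*
$$\langle Gx,mx\rangle_\varepsilon+c\langle x,qx\rangle_\varepsilon\ge0,\qquad\forall x\in\ell^2_\varepsilon .$$

(ii) *There is a function $\tilde a$, with $\tilde a=0$ on $[0,\sigma)$ and $\tilde a\asymp a$ on $[\sigma,\pi]$, such that*
$$m=(1+ib)\,\tilde a\,\big(1+O(\eta^2(1+b)+N^{-1})\big)+O\big(N^{O(1)}\min\{\sigma,\nu\}+N^{O(1)}a(1)\nu^2\big).$$
*Moreover, $q\le N^{O(1)}a$ on $[\sigma,\pi]$, and $q\le N^{O(1)}\nu^4/\sigma^3$ on $[0,\sigma)$.*

*Proof* By density, it suffices to prove (i) for finitely supported $x$. By compression, mollification and subtraction of the value at $0$, we may also assume that $H$ is finite-dimensional and $G$ is smooth. Put $g_n=Gx_n$, and let $\bar x,\bar g$ be the piecewise linear interpolants of $x,g$.

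*Step 1: an extension to a strip.* Put $Y=1/\sigma$, $W=N^{11}$, $\tau=WY$, and
$$\rho(y)=\min\{1,(\sigma'y)^\eta\},\qquad R(y)=\frac1{\rho(1)}+\int_1^y\frac{dy'}{\rho(y')}\qquad(1\le y\le Y).$$
Then $\rho(1)=a(1)\ge\sigma$, $\rho(Y)=1$ and $0\le y\rho'\le\eta\rho$. Consequently
$$R(y)\asymp\frac y{\rho(y)},\qquad\int_1^Y\frac{dy}{\rho R}\lesssim N,\qquad\int_1^Y\frac{dy}{\rho R^2}\le a(1). \tag{6}$$

Given boundary data $u(t),w(t)$, let $X(t,y)$ solve
$$\begin{aligned}&\iint e^{2\varepsilon t}\rho\,\big[\langle\phi_t,X_t\rangle+\langle\phi_y,X_y\rangle+b(\langle\phi_t,X_y\rangle-\langle\phi_y,X_t\rangle)\big]\,dy\,dt\\&\qquad=\int e^{2\varepsilon t}\big[\rho(1)\langle\phi,u-X\rangle|_{y=1}+\sigma\langle\phi,w-X\rangle|_{y=Y}\big]\,dt\end{aligned} \tag{7}$$
for all $\phi$ in the space $H^1(\mathbb R\times(1,Y))$ with weight $e^{2\varepsilon t}$. The Lax–Milgram lemma gives a unique solution in this space.

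Transform in $t$, and put $z^*=-z-2\varepsilon$, which equals $\bar z$ on the line $\operatorname{Re}z=-\varepsilon$. For scalar data $u,w$, the problem for $f(y)$ becomes
$$\begin{gathered}F=\rho(f'-bzf),\qquad F'=\rho z^*(zf+bf'),\\ F(1)=\rho(1)(f(1)-u),\qquad F(Y)=\sigma(w-f(Y)).\end{gathered} \tag{8}$$
Let $h(z,y)$ and $k(z,y)$ be the solutions for $(u,w)=(1,0)$ and $(0,1)$.

From now on, for $|s|\le1$, $X$ denotes the solution with data
$$u=\bar x,\qquad w(t)=\sum_\pm\frac{1\pm s}2\,\bar x(t\pm\tau).$$
It is obtained from $\bar x$ by the multiplier
$$f=h+(\cosh\tau z+s\sinh\tau z)\,k .$$

*Step 2: low frequencies.* If $z$ and $z^*$ are replaced by $0$ in (8), the solution is
$$F=\frac{w-u}{R(Y)+Y},\qquad f=u+FR .$$
Write (8) as an integral equation for $(f,YF)$ in the supremum norm. Since $R(Y)\asymp Y$, the remaining terms have norm $O(\omega+\omega^2)$, where $\omega=(1+b)(|z|+|z^*|)Y$. Hence a Neumann series converges on a complex disc $|z|\le c'\sigma/N$, with $c'>0$ absolute.

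On this disc $h,k$ are analytic in $z$, and
$$|\rho h'|+|\rho k'|\lesssim\sigma,\qquad|h-1|+|k|\lesssim\sigma R .$$
At $z=0$ we have $f\equiv1$ and $F'=-2\varepsilon bF$. In particular, $k_0(y):=k(0,y)\asymp\sigma R(y)$.

Define
$$\psi(y,s)=\partial_zf'(0,y)\in\mathbb R,\qquad v(z,y)=\frac{k(z,y)\sinh\tau z}{\tau k_0(y)} .$$
For $|s|\le1/W$, Cauchy's estimate on the above disc gives $|\psi|\lesssim N/\rho$. Cauchy's estimates on $|z|\le2/\tau$ give, for $|z|\le1/\tau$,
$$f-1=O(WR|z|),\qquad f'=\psi z+O(W\tau|z|^2/\rho),\qquad v=z+O(\tau|z|^2). \tag{9}$$

*Step 3: $X$ is an average of the $x_n$.* Nonnegative scalar data in (7) give a nonnegative solution, as one sees by testing with its negative part. A positive, bounded, translation-invariant operator on $L^2(\mathbb R)$ is convolution with a finite positive measure. After conjugation by $e^{\varepsilon t}$, this shows that on $\operatorname{Re}z=-\varepsilon$ both $h(z,y)$ and $k(z,y)$ have the form $\int e^{zt}d\varpi(t)$ with $\varpi\ge0$. By Step 2 and Lemma 3, the representation also holds at $z=0$ and $z=-2\varepsilon$.

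Since $f(0,y)=1$, we obtain
$$X(t,y)=\int\bar x(t+t')\,d\varpi_{y,s}(t'),$$
with probability measures $\varpi_{y,s}$ that are affine in $s\in[-1,1]$. Positivity also gives $|f|\lesssim1$ and $|v|\lesssim1/\tau$ on the whole line $\operatorname{Re}z=-\varepsilon$.

*Step 4: the main term.* Let $0\le\xi\le\pi$, and put
$$e(y)=e^{-\xi(y-1)},\qquad a^\circ=2\xi^2\int_1^Y\rho e^2,\qquad\hat a=\max\{a(\xi),\sigma\}.$$
Then $a^\circ+\xi^2\rho(1)\lesssim\hat a$, and $a^\circ\asymp a$ for $\xi\ge\sigma$. Define
$$\mathcal B(f,\phi)=\int_1^Y\rho\,\big[f'\bar\phi'+\nu^2f\bar\phi+b(\bar zf'\bar\phi-zf\bar\phi')\big],$$
$$\|\phi\|_*^2=\operatorname{Re}\mathcal B(\phi,\phi)+\rho(1)|\phi(1)|^2+\sigma|\phi(Y)|^2 .$$
Integration by parts, using $(\rho/y)'\le-\rho/(2y^2)$, gives the Hardy inequality $\int\rho|\phi|^2/y^2\lesssim\|\phi\|_*^2$.

The terms of $\mathcal B(e,\phi)$ and $\mathcal B(\bar\phi,e)$ that contain $\varepsilon$ are $O(N\varepsilon\sqrt Y\|\phi\|_*)=O(\sqrt\sigma\|\phi\|_*)$. Without these terms, both expressions equal
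$$-\xi(1+ib)\int\rho\,(e\bar\phi)'=\xi(1+ib)\Big[\rho(1)\bar\phi(1)-e(Y)\bar\phi(Y)+\int\rho'e\bar\phi\Big].$$
By the Hardy inequality, therefore,
$$|\mathcal B(e,\phi)|+|\mathcal B(\phi,e)|\lesssim\sqrt\Sigma\,\|\phi\|_*,\qquad\Sigma=(1+b)^2\big(\eta^2a^\circ+\xi^2\rho(1)+\sigma\big).$$

Testing the weak form of (8) with $f-e$ gives $\|f-e\|_*^2\lesssim\Sigma$. Testing it with $e$, and using $\mathcal B(e,e)=(1+ib)a^\circ+O(\sigma)$, gives
$$\rho(1)(1-f(1))=(1+ib)a^\circ+O(\Sigma). \tag{10}$$
We also have
$$\int\rho\,(|f'|^2+\nu^2|f|^2)\lesssim N^2\hat a,\qquad|f(y)-1|\lesssim N^2\hat a\,R(y). \tag{11}$$
The first bound follows from $\Sigma\lesssim N^2\hat a$. For the second, suppose first that $y\le1/\xi$. Then $\nu^2\int_1^y\rho\lesssim\hat a$ and $\nu\rho(y)\lesssim\hat a$. So (8), (10) and Cauchy–Schwarz give $|F|+|\rho f'|\lesssim N^2\hat a$ on $[1,y]$, and we integrate. If $y>1/\xi$, then $\hat aR(y)\gtrsim1$, and $|f|\lesssim1$ suffices.

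*Step 5: the inequality.* Let $J=G'(X)$. For a pair $U=(u_1,u_2)$ put $S(U)=S(u_1)+S(u_2)$ and
$$\mathcal Q_b(U)=S(U)+b(\langle Ju_1,u_2\rangle-\langle Ju_2,u_1\rangle).$$
By Lemma 1(ii), the polar form of $\mathcal Q_{\cot\varphi}$ is $O(N^2\sqrt{S(U)S(U')})$. Apply Lemma 1(i) to $U-U'$, use Young's inequality, and note that $\mathcal Q_b=(1-\frac1N)\mathcal Q_{\cot\varphi}+\frac1NS$. This yields
$$\mathcal Q_b(U)+c\|U-U'\|^2+c_2N^5S(U')\ge0, \tag{12}$$
with $c_2$ absolute. We take
$$U=(X_t,X_y),\qquad U'=(V,\psi V),\qquad V=\frac{\partial_sX}{\tau k_0}.$$
The multiplier of $V$ is $v$. Multiply (12) by $e^{2\varepsilon t}\rho$, integrate over the strip, and average over $|s|\le1/W$. We treat the three terms in turn.

For $t\in[n,n+1]$ put $\Upsilon(t)=(t-n)(n+1-t)\langle g_{n+1}-g_n,x_{n+1}-x_n\rangle$. Monotonicity gives
$$\langle Gp,\bar x(t)-p\rangle\le\langle\bar g(t),\bar x(t)-p\rangle+\Upsilon(t),\qquad\forall p\in H .$$
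The number $\bar\Upsilon=\int e^{2\varepsilon t}\Upsilon\,dt$ equals $\langle g,dx\rangle_\varepsilon$ times a bounded factor depending only on $\varepsilon$. Take $\phi=G(X)$ in (7). The first term of (12) then contributes at most $\langle\bar g,m^{(1)}\bar x\rangle_\varepsilon+O(a(1))\bar\Upsilon$, where $m^{(1)}$ is the average over $s$ of
$$\rho(1)(1-f(1))+\sigma\sum_\pm\frac{1\pm s}2\,e^{\pm\tau\bar z}\big(e^{\pm\tau z}-f(Y)\big).$$

The second term contributes $c\langle\bar x,q^{(1)}\bar x\rangle_\varepsilon$, where $q^{(1)}$ is the average of
$$\int_1^Y\rho\,\big(|zf-v|^2+|f'-\psi v|^2\big)\,dy .$$

For the third term, Step 3 allows us to apply Lemma 4 at each point $(t,y)$. As $S\ge0$, the average of $S(\partial_sX)$ over $|s|\le1/W$ is at most $5W\Theta(t,y)$, where
$$\Theta(t,y)=\int(\langle\bar g,\bar x\rangle+\Upsilon)(t+t')\,d\varpi_{y,0}(t')-\Big\langle\int\bar g(t+t')\,d\varpi_{y,0}(t'),\,X|_{s=0}\Big\rangle .$$
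Since $\tau k_0\asymp WR$ and $|\psi|\lesssim N/\rho$, the average of $\rho S(U')$ is $\lesssim N^2\Theta/(W\rho R^2)$. By (6), the third term contributes at most $\langle\bar g,m^{(2)}\bar x\rangle_\varepsilon+O(a(1))\bar\Upsilon$, where
$$m^{(2)}=\frac{c_3N^7}W\int_1^Y\frac{f(-2\varepsilon,y)-|f(z,y)|^2}{\rho R^2}\,dy\qquad(s=0),$$
with $c_3$ absolute.

The transform of $\bar x$ is $\chi\hat x$, with $\chi=(2\cosh z-2)/z^2$. Thus (i) holds, for an absolute constant $c_4$, with
$$m(\xi)=c_4a(1)d+\sum_{l\in\mathbb Z}\big(|\chi|^2(m^{(1)}+m^{(2)})\big)(\xi+2\pi l),\qquad q(\xi)=\sum_{l\in\mathbb Z}\big(|\chi|^2q^{(1)}\big)(\xi+2\pi l).$$

*Step 6: the size of the symbols.* At every real frequency, $m^{(1)}$, $m^{(2)}$ and $q^{(1)}$ are $O(a(1))$. This follows from Step 3, (6), and the bound $\|f\|_*^2\lesssim\rho(1)$ obtained by testing (8) with $f$. For $|\xi|\le\pi$ we have $|\chi(\xi)|\asymp1$, and $|\chi(\xi+2\pi l)|\lesssim\nu^2/l^2$ when $l\ne0$. So the terms with $l\ne0$ total $O(a(1)\nu^4)$, which is admissible in (ii).

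Now consider $l=0$. If $\nu\le1/\tau$, then (6) and (9) give
$$|m^{(1)}|+|m^{(2)}|\lesssim W\nu,\qquad q^{(1)}\lesssim W^4\nu^4/\sigma^3 .$$
If $\nu>1/\tau$, then (6) and (9)–(11) give
$$m^{(1)}=(1+ib)a^\circ+O(\Sigma),\qquad|m^{(2)}|\lesssim N^{10}\hat a/W=\hat a/N,\qquad q^{(1)}\lesssim N^2\hat a .$$
For $\xi\ge\sigma$, these are the required bounds, with $\tilde a=|\chi|^2a^\circ$. For $\xi<\sigma$, all three quantities are $O(N^2\sigma)$, and $\sigma\le W\nu$. This proves (ii). ∎

### 4.2 Adding the bands

For $1\le j\le j_*$, apply Lemma 5 with
$$(\varphi,\eta,\sigma,\sigma')=(\varphi_j,\eta_j,\sigma_j,\sigma_{j+1}),\qquad\eta_j=2\sqrt{\Delta\varphi_j}.$$
Let $m_j,q_j,a_j$ be $Q^{-j}$ times the resulting $m,q,a$, and put $a_0=\sigma_1$. Note that
$$e^{\eta_j\ell_j}=Q^2,\qquad\eta_j^2(1+\cot\varphi_j)\lesssim\Delta .$$

For $\xi\in[0,\pi]$, let $\iota=\iota(\xi)$ be the last $j\in\{1,\dots,j_*\}$ with $\sigma_j\le\xi$, or $0$ if there is none. Define
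$$D=\sum_{j=0}^{\iota}a_j,\qquad\Psi=\gamma\prod_{j=0}^{j_*}\max\Big\{1,\frac{\min\{\xi,\sigma_*\}}{\sigma_j}\Big\}^{\beta_j-\beta_{j-1}},$$
$$t_*=Q^{1/2}\sum_{j=1}^{j_*}a_j(1),\qquad M=\sigma_1+\sum_{j=1}^{j_*}m_j+t_*d .$$
We have $\Psi(\sigma_j)=r_j$ for $j\le j_*$, and $\Psi(\sigma_*)=\Lambda Q^2$. As a symbol, $\Phi$ means $\Phi(e^{-z})$.

**Lemma 6** *Assume (C1)–(C3), and put $Bx=A(u^*+x)-Au^*-\gamma x$.*

(i) *We have*
$$\operatorname{Re}M\gtrsim\Delta D,\qquad\operatorname{Re}(M\bar\Phi)\gtrsim\Delta\mu\Psi D,\qquad|\Phi|\asymp\mu\Psi,\qquad|M|\le N^{O(1)}Q^{1/2}D .$$

(ii) *For all $x\in\ell^2_\varepsilon$,*
$$\langle Bx,Mx\rangle_\varepsilon\ge\frac{t_*}{12N^2\Lambda}\langle Bx,dBx\rangle_\varepsilon-Q^{-1/5}\langle x,\Psi Dx\rangle_\varepsilon .$$

(iii) *If $G$ is the Lipschitz gradient of a convex function and $G0=0$, then $\langle Gx,Mx\rangle_\varepsilon\ge0$ for all $x\in\ell^2_\varepsilon$.*

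*Proof* We first record some consequences of the definitions. The function $D$ is nondecreasing. For $1\le j\le j_*$,
$$Q^{-j}\min\{\sigma_j,\nu\}\lesssim D/Q,\qquad\nu\,a_j(1)\lesssim D. \tag{13}$$
For $j\le\iota$, use $D\ge a_{j-1}(\sigma_j)=Q^{1-j}\sigma_j$ and the monotonicity of $a_j(\xi)$ and $a_j(\xi)/\xi$. For $j>\iota$, use $D\ge Q^{-\iota}\nu/2$.

Since the $\eta_j$ are nonincreasing, $e^{\eta_j\ell_j}=Q^2$ and $e^{\ell_1}\ge Q^2$, we also have
$$a_j\le a_{j+1}/Q\le D/Q\qquad(0\le j\le\iota-2). \tag{14}$$
In particular, the last two terms of $D$ account for at least half of it.

The logarithmic slopes of $\Psi$ are at most $2$, and at most $1$ below $\sigma_1$. Hence
$$\begin{gathered}\Psi\gtrsim r_j(\nu/\sigma_j)^2\ \ (\xi<\sigma_j),\qquad\Psi\gtrsim r_1\nu/\sigma_1\ \ (\xi<\sigma_1),\\ \Psi\gtrsim Q^2r_1\nu,\qquad\Psi\gtrsim\Lambda Q^2\nu^2 .\end{gathered} \tag{15}$$

(i) The bound on $|M|$ follows from Lemma 5(ii) and (13). Next, $|1-e^{-\sigma_j-z}|\asymp\sigma_j+\xi$, and the exponents in $\Phi$ are nonnegative with sum at most $2$. Therefore $|\Phi|\asymp\Psi/(\Lambda Q^2)$ and $\mu\asymp1/(\Lambda Q^2)$.

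The $j$th quotient in $\Phi$ has argument between $0$ and $\min\{\pi/2,\,2\xi/\sigma_j\}$. The quotients with $j\ge\iota+2$ thus contribute $O(e^{-\ell_{\iota+1}})=O(1/Q)$ to $\arg\Phi$. The others contribute at most $\beta_{\iota+1}\pi/2$. So
$$0\le\arg\Phi\le\pi-\varphi_{\iota-1}-c_0\Delta/2 .$$
For $\xi>1/Q$ every quotient is $1+O(1/Q)$, so there $\arg\Phi\le1$ as well.

Let $\vartheta$ be $0$ or $\arg\Phi$. For $j\in\{\iota-1,\iota\}$ with $j\ge1$, the main term of $m_j$ has argument $\pi/2-\varphi_j+O(\Delta)$. The constant $a_0$ has argument $\pi/2-\varphi_0=0$. Since $c_0\Delta\le\varphi_j\le\varphi_{\iota-1}$, a large $c_0$ ensures that the last two terms contribute $\gtrsim\Delta D$ to $\operatorname{Re}(Me^{-i\vartheta})$.

By (13) and (14), the earlier main terms and the errors involving $\min\{\sigma_j,\nu\}$ total at most $N^{O(1)}D/Q$. What remains is
$$t_*d+O\Big(N^{O(1)}\nu^2\sum_{j\ge1}a_j(1)\Big)=t_*d\,\big(1+O(N^{O(1)}Q^{-1/2})\big).$$
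For $\xi\le1/Q$, its modulus is at most $N^{O(1)}Q^{-1/2}D$ by (13). For $\xi>1/Q$, its contribution is nonnegative because $\vartheta\le1$. Taking $c_1$ large proves (i).

(ii) Put $G=B+2r_1I$ and $\bar r_j=\min\{r_j,2\Lambda\}$. By Lemma 1(iii), $G$ is $6\Lambda$-Lipschitz with numerical range in $S_{\pi/2-\Delta}$, and $G+N\bar r_jI$ has numerical range in $S_{\varphi_j}$. So Lemma 5(i) applies to $G$ for every $j$. Lemma 1(ii) gives
$$\langle Gx,dx\rangle_\varepsilon\ge\frac{\langle Gx,dGx\rangle_\varepsilon}{6N^2\Lambda},$$
and $\langle Bx,x\rangle_\varepsilon\ge0$ by monotonicity. Add these inequalities with the weights in $M$, and substitute $G=B+2r_1I$. We obtain (ii) with $Q^{-1/5}\Psi D$ replaced by
$$\sum_{j=1}^{j_*}\big(N\bar r_jq_j+2r_1|m_j|\big)+4r_1t_*d. \tag{16}$$
It remains to bound each summand by $N^{O(1)}Q^{-1/4}\Psi D$.

If $j\le\iota$, the $j$th summand is at most $N^{O(1)}\bar r_ja_j$. When $\xi\le Q^{1/2}\sigma_j$, we have $a_j\lesssim Q^{-1/2}D$ by (13), and $\Psi\ge r_j$. Otherwise $\Psi\ge Q^{1/4}\bar r_j$, and $a_j\le D$.

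If $j>\iota$, the summand is at most
$$N^{O(1)}Q^{-j}\big(r_j\nu^4/\sigma_j^3+r_1\nu\big)\le N^{O(1)}\Psi D/Q$$
by (13) and (15). For the term $r_1\nu$, use $\Psi\ge r_1$ when $\xi\ge\sigma_1$, and $\Psi D=\Psi\sigma_1\gtrsim r_1\nu$ otherwise.

Finally, $r_1t_*d\lesssim NQ^{1/2}r_1\nu D\lesssim NQ^{-3/2}\Psi D$. Hence (16) is at most $Q^{-1/5}\Psi D$ when $c_1$ is large.

(iii) Such a map has numerical range in $[0,\infty)$. Apply Lemma 5(i) with $c=0$, and use monotonicity for the terms $\sigma_1$ and $t_*d$. ∎

### 4.3 Linear convergence

**Theorem 1** *There is an absolute constant $c$ such that, under (C1)–(C3), Algorithm 1 satisfies*
$$\|u_n-u^*\|\le\kappa^c\exp\Big(-\frac n{\mathcal E\,I(K)}\Big)\|u_0-u^*\|,\qquad\mathcal E=\exp\big(c(\log\kappa)^{1/3}(\log\log\kappa)^{2/3}\big),$$
*for every $u_0\in H$ and $n\ge0$. It also satisfies (3).*

*Proof* Let $R_0=\|u_0-u^*\|$. For $n\ge1$, let $g_n$ be $1/\mu$ times the difference between the argument of $P_C$ in (4) and $u_n$. It belongs to the normal cone of $C$ at $u_n$. The vector $g^*=-Au^*$ belongs to the normal cone at $u^*$.

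For $n\ge1$ put
$$y_n=u_n-u^*,\qquad h_n=g_n-g^*,\qquad f_n=\sum_{l\ge n}p_l\,(u_0-u^*),$$
and set all three equal to $0$ for $n\le0$. Then (4) becomes
$$(\Phi y)_n+\mu B(v_{n-1}-u^*)+\mu h_n=f_n,\qquad n\ge1. \tag{17}$$
Since $|\Phi(\zeta)|\lesssim1$ for $|\zeta|\le e^{\sigma_0/2}$, we have $|p_l|\lesssim e^{-\sigma_0l/2}$. Hence $\|f\|_\varepsilon\le\kappa^{O(1)}R_0$.

Fix $\bar n\ge2$. By Lemma 6(i), the compression of $M$ to the indices $n>\bar n$ is coercive. So every sequence supported in $\{1,\dots,\bar n\}$ can be modified on $n>\bar n$, uniquely and linearly, into an element of $\ell^2_\varepsilon$ whose image under $M$ vanishes for $n>\bar n$. Let $\tilde y$ and $\tilde h$ be the sequences obtained in this way from $(y_n)_{n\le\bar n}$ and $(h_n)_{n\le\bar n}$.

*The normal cone.* For $s>0$, the map
$$x\mapsto s^{-1}(I-P_C)(u^*+sg^*+x)-g^*$$
is the Lipschitz gradient of a convex function. It vanishes at $0$ and sends $y_n+sh_n$ to $h_n$. Apply Lemma 6(iii) to $\tilde y+s\tilde h$ and let $s\to0$. Only indices $n\le\bar n$ contribute, so
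$$\sum_{n\le\bar n}e^{2\varepsilon n}\langle h_n,(M\tilde y)_n\rangle\ge0. \tag{18}$$

*The reflected point.* Put $x=\tilde y+e$, where $e=-(1-e^{-z})^2\tilde y+e^0$. Here $e^0_1=u_0-u^*$, $e^0_2=u^*-u_0$, and the other terms of $e^0$ vanish. Then $x_n=v_{n-1}-u^*$ for $1\le n\le\bar n$, and $x_n=0$ for $n\le0$. Lemma 6(ii) and Young's inequality give
$$\langle Bx,M\tilde y\rangle_\varepsilon\ge-Q^{-1/5}\langle x,\Psi Dx\rangle_\varepsilon-\frac{3N^2\Lambda}{t_*}\Big\langle e,\frac{|M|^2}de\Big\rangle_\varepsilon .$$
Since $a_1(1)\ge\sigma_1/Q$, we have $D\lesssim Q^{1/2}t_*$. Lemma 6(i) and (15) then yield
$$\frac{N^2\Lambda|M|^2d}{t_*}\le N^{O(1)}\Lambda Q^{3/2}\nu^2D\le N^{O(1)}Q^{-1/2}\Psi D .$$
Consequently
$$\mu\langle Bx,M\tilde y\rangle_\varepsilon\ge-O(Q^{-1/5})\,\langle\tilde y,\mu\Psi D\tilde y\rangle_\varepsilon-\kappa^{O(1)}R_0^2. \tag{19}$$

*Conclusion.* Pair (17) with $M\tilde y$, which vanishes for $n>\bar n$. As $\Phi$ is causal, $y$ may be replaced by $\tilde y$. By (18) and (19),
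$$\langle\Phi\tilde y,M\tilde y\rangle_\varepsilon\le\langle f,M\tilde y\rangle_\varepsilon+O(Q^{-1/5})\,\langle\tilde y,\mu\Psi D\tilde y\rangle_\varepsilon+\kappa^{O(1)}R_0^2 .$$
By Lemma 6(i), the left side is $\gtrsim\Delta\langle\tilde y,\mu\Psi D\tilde y\rangle_\varepsilon$, and it absorbs the middle term. Also $\Delta\mu\Psi D\ge\kappa^{-O(1)}$ and $|M|\le\kappa^{O(1)}$. It follows that $\|\tilde y\|_\varepsilon\le\kappa^{O(1)}R_0$, uniformly in $\bar n$.

Thus $\|u_n-u^*\|\le\kappa^{O(1)}e^{-\varepsilon n}R_0$ for all $n$. The first estimate follows from (5), and (3) then follows from Lemma 2. ∎

**Remark 3** The exponent $1/3$ has a simple origin. Ignoring logarithms, bands of logarithmic length $\ell$ cost $\ell$ for approximating the angles of $K$, and $(\log\kappa)/\ell^2$ for the quadratic error in (10). A construction that lost a constant factor at each band would instead have to balance $\ell$ against $(\log\kappa)/\ell$, and would give the exponent $1/2$.

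## 5 Modified algorithm

Algorithm 1 uses all past iterates. We now replace $\Phi$ by a rational function.

Markov's exponential representation [22] states the following. If $0\le h\le1$ is measurable on a compact interval, there is a positive measure $\varrho$ on that interval, of mass $\int h$, such that
$$\exp\int\frac{h(t)\,dt}{x-t}=1+\int\frac{d\varrho(t)}{x-t}$$
for $x$ outside the interval. With $x=1/\zeta$, the left side equals $\Phi(\zeta)^{-1/2}$ when
$$h=\tfrac12\sum_{j=0}^{j_*}(\beta_j-\beta_{j-1})\mathbf 1_{[e^{-\sigma_*},\,e^{-\sigma_j}]}.$$

---

**Algorithm 2** Version with small memory.

**Initialization:** Split $[e^{-\sigma_*},e^{-\sigma_0}]$ into $O(N)$ intervals, each of length at most one tenth of its distance from $1$. On each interval replace $\varrho$ by its Gauss quadrature with at most $\lceil10N\rceil$ nodes, and call the resulting measure $\tilde\varrho$. Put
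$$\tilde\Phi(\zeta)=\Big(1+\int\frac{\zeta\,d\tilde\varrho(t)}{1-t\zeta}\Big)^{-2}.$$

**Iterative steps:** Run Algorithm 1 with $\tilde\Phi$ in place of $\Phi$.

---

**Theorem 2** *Under (C1)–(C3), Algorithm 2 satisfies the estimates of Theorem 1. It can be implemented with $O(\log^2\kappa)$ stored vectors and $O(\log^2\kappa)$ vector operations per iteration.*

*Proof* If $|x|\ge e^{-\sigma_0/2}$ and $t\in\operatorname{supp}\varrho$, then $|x-t|\ge(1-t)/3$. Expand $1/(x-t)$ about the midpoint of each interval. The quadrature preserves the first $\lceil10N\rceil$ moments, and $\varrho$ has mass at most $1$. So the total error is $O(2^{-10N}/\sigma_0)=O(1/Q)$.

Since $|\Phi|\lesssim1$, the function $\tilde\Phi$ is analytic on $|\zeta|\le e^{\sigma_0/2}$ and equals $\Phi\,(1+O(1/Q))$ there. Also $\tilde\Phi(0)=1$. The bound on $|M|$ shows that Lemma 6(i) remains true for $\tilde\Phi$, and the proof of Theorem 1 applies unchanged.

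Finally, $\tilde\Phi$ is rational of degree $O(N^2)$, so the sum in (4) obeys a linear recursion of that order. ∎

## 6 Lower bounds and examples

The next theorem combines two classical arguments: the Bernstein–Walsh inequality and Nemirovsky's rotation technique [23]. We include the proof for completeness.

**Theorem 3** *Let $K$ be as in Definition 2, $H=C=\ell^2$, and $u_0=0$. For every deterministic method that makes $n$ evaluations of the operator, there is an affine $A$ with numerical range in $K$ and $\|u^*\|=1$ for which the output $u$ satisfies*
$$\|u-u^*\|\ge e^{-(2n+2)g_K}.$$

*Proof* Let $\varpi$ be the harmonic measure of the complement of $K$ at $0$. It has infinite support. Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. Then $\log|p|$ minus $k$ times the Green function is subharmonic and bounded above off $K$. Hence
$$-kg_K\le\int\log|p|\,d\varpi\le\log\|p\|_{L^2(\varpi)}. \tag{20}$$

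Identify $H$ with $L^2(\varpi;\mathbb C)$, viewed as a real space. Let $T$ be multiplication by $\lambda$. Its complexification is normal with spectrum in $K$. Put $w=T\mathbf 1$ and $V_k=\operatorname{span}_{\mathbb R}\{w,\dots,T^{k-1}w\}$. For orthogonal $U$ with $Uw=w$, the map $A=UTU^{-1}-w$ has numerical range in $K$, and $u^*=U\mathbf 1$.

Suppose that the first $k$ queries lie in $UV_{2k}$. Their answers depend only on $U|_{V_{2k+1}}$. We can therefore change $U$ on $V_{2k+1}^\perp$ so that the next query, or the output, lies in $UV_{2k+2}$. By induction, $U^{-1}(u^*-u)$ is a polynomial of degree at most $2n+2$ with value $1$ at $0$. Now apply (20). ∎

In particular, let $\kappa\ge16$ and $k\ge1$. Algorithms 1 and 2 reduce the error by a factor $e^{-k}$ within $\mathcal Ek/g_K$ evaluations, after enlarging $c$. In the worst case on $\ell^2$, every deterministic method needs at least $k/(2g_K)-1$ evaluations.

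**Example 1** Suppose that the symmetric parts of the Jacobians of $A$ lie between $\gamma I$ and $LI$, and that their skew parts have norm at most $s$, where $\gamma\le s\le L$ and $L\ge17\gamma$. This is a nonlinear counterpart of the first test problem in [5]. Take $K=[\gamma,L]+i[-s,s]$. Then $\alpha(r)=\arcsin\min\{1,s/r\}$ for $r\le\Lambda$, so
$$I(K)\asymp\sqrt{Ls}/\gamma .$$
Theorem 1 applies without any splitting of $A$.

**Example 2** Let $K=\gamma+\{w\in S_\varphi:|w|\le\Lambda\}$, with $0<\varphi<\pi/2$. Then $I(K)=\kappa^{\pi/(2\pi-2\varphi)}$, and the exponent is less than $1$. On this set, scheme (2) with constant parameters cannot improve the order $\kappa$, as we now show.

**Proposition 1** *Let $K$ be as in Example 2. Consider (2) with $C=H=\mathbb R^2\cong\mathbb C$ and constants $\mu>0$, $\delta\ge0$, $0\le\theta<1$. If its spectral radius is at most $\varrho<1$ for all maps $Au=\lambda u$, $\lambda\in K$, then*
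$$1-\varrho\le\frac{64}{\kappa\sin^2\varphi}.$$

*Proof* Write the characteristic roots as $1-s_1$ and $1-s_2$. Then
$$\Sigma:=s_1+s_2=1-\theta+\mu\lambda(1+\delta),\qquad\Pi:=s_1s_2=\mu\lambda .$$
Put $X=(1-\theta)/\mu+\gamma(1+\delta)$. At $\lambda=\gamma$ we have $X/\gamma=1/s_1+1/s_2\le2/(1-\varrho)$. It thus suffices to show that $X\ge\Lambda\sin^2\varphi/32$.

Let $t=X/(1+\delta)\ge\gamma$. If $t>\Lambda$, we are done. Otherwise take $\lambda=\gamma+te^{i\varphi}$. The identity
$$\operatorname{Re}\Sigma\,\operatorname{Re}(\Sigma\bar\Pi)-(\operatorname{Im}\Pi)^2=\operatorname{Re}s_1\operatorname{Re}s_2\,|s_1+\bar s_2|^2\ge0$$
gives $(\mu t\sin\varphi)^2\le|\Sigma|^2|\Pi|\le(2\mu X)^2\,2\mu t$. Hence $\sin^2\varphi\le8\mu(1+\delta)X$.

For $\lambda=\gamma+\Lambda$, the characteristic polynomial must be positive at $-1$. This gives $\mu(1+\delta)\Lambda\le4$, and the claim follows. ∎

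## 7 Conclusions

For strongly monotone variational inequalities whose Jacobians have numerical range in a known compact convex set, a reflected gradient iteration with constant inertial coefficients converges globally at nearly the optimal rate for linear equations. Nonlinearity, constraints and the restriction to a single loop together cost at most a factor $\exp(O((\log\kappa)^{1/3}(\log\log\kappa)^{2/3}))$.

We do not claim that this factor is best possible. The absolute constants in the construction are large, and we have not tested the method numerically.
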